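# What One Coordinate Cannot See: A Sharp Stability Barrier for Coordinatewise Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinatewise predictors watch each parameter for a few optimizer steps and then move it as far as its own history suggests. On diagonal quadratics, PrePO does this with three gradients, takes arbitrarily long steps on flat coordinates, and stays stable. We ask whether any coordinatewise rule can keep this property when the Hessian is not diagonal, and we show that none can. If a rule uses $s$ gradients per step and never increases a convex quadratic of curvature at most $L$, its effective step is at most $2s^2/L$. This is the classical Chebyshev limit for linear methods, with the same sharp constant, although the rule may be nonlinear, discontinuous, and adaptive in its probes. For scale-equivariant predictors with linear probes, we also show that a sufficiently bad step can be made to recur forever. An effective step above $34s^2/L$ forces geometric divergence on a fixed positive definite quadratic of dimension $O(s^2)$. At long horizons, PrePO with gradient steps already diverges in dimension three, at condition number below $1.05$. One global inner product per step removes the barrier.

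## 1 Introduction

The sharpest direction of a loss limits the step size of gradient descent, while the flattest direction sets the running time. A tempting remedy is to let each parameter choose its own step. A few probe steps show whether that parameter is drifting, slowing, or oscillating, and a prediction carries the pattern forward.

PrePO (Swapnil et al., 2026) is a recent example. It fits one ratio per coordinate from two probes, predicts the endpoint of $K$ steps, moves a fraction $\alpha$ of the way there, and takes a corrective step. Its proposition "Prediction is not a larger step" analyzes one coordinate of a quadratic, with probe step $\eta$ and corrective step $\eta_c$. A flat coordinate receives the step $\alpha K\eta+\eta_c$, yet the method is stable up to curvature $2/\max(\eta,\eta_c)$ for every $K$.

For a linear method, this scalar test would settle stability on all quadratics, because the method commutes with rotations. A coordinatewise ratio does not commute with rotations. This leads to our question: **how long a step can any coordinatewise rule give a flat coordinate while remaining stable when coordinates interact?**

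For descent we find the exact answer, at every curvature and every gradient budget: nonlinearity gains nothing over a Chebyshev step schedule (Theorem 1). For long-run stability of predictors such as PrePO, we find the answer up to a factor of 17 (Theorem 2).

## 2 Related Work

A linear method with $s$ gradient evaluations acts on a quadratic through a polynomial of degree $s$. Markov's inequality then limits its stable step to $2s^2/L$. This bound underlies stabilized Runge–Kutta methods (Hairer and Wanner, 1996, §IV.2) and their use in optimization (Eftekhari et al., 2021). Nonlinear explicit schemes were proposed to escape such limits (Lambert, 1974). Rational schemes built from inner products do escape them on linear parabolic problems (Wambecq, 1978; Hairer, 1980). Table 1 places our result among these.

**Extrapolation and prediction.** Entrywise extrapolation goes back to Aitken (1927), and Smith, Ford, and Sidi (1987) compare it with vector methods. Learned per-parameter predictors follow a similar design (Sinha et al., 2017), and Knyazev et al. (2024) improve them empirically by modeling interactions between parameters. Liu (2026) gives sharp worst-case gains for extrapolation with a fixed scalar coefficient. We know of no earlier stability bound that covers arbitrary coordinatewise rules.

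**Lower bounds.** Our first proof uses two classical ideas: information travels along a chain at finite speed (Courant, Friedrichs, and Lewy, 1928), and hard spectra sit at Chebyshev extrema (Nemirovsky, 1992). Oracle lower bounds restrict how quickly any method converges. They allow a method to take very long steps whenever it is safe to do so, as steepest descent does. The barrier proved here separates coordinatewise rules from such methods.

*Table 1. Largest effective step compatible with descent, using $s\ge3$ gradients.*

| Family | Hessians | Largest step | Source |
|---|---|---|---|
| Linear | all | $2s^2/L$ | Markov's inequality |
| Global inner products | all | unbounded | steepest descent |
| Nonlinear coordinatewise | diagonal | unbounded | Swapnil et al. (2026) |
| **Nonlinear coordinatewise** | **all** | $2s^2/L$ | **Theorem 1** |

## 3 Background: Coordinatewise Rules and Their Effective Steps

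Let $\mathcal Q_L$ contain all quadratics $f(x)=\frac12x^\top Hx$ with $0\prec H\preceq LI$, in all finite dimensions. Every method below commutes with translations, so placing the minimizer at zero loses nothing.

An **$s$-pass rule** is a list of arbitrary functions $\psi_j:\mathbb R^j\to\mathbb R$ for $1\le j\le s$. One step from $x$ is

$$
y_0=x,\qquad g_j=\nabla f(y_j),\qquad y_j=x-\psi_j(g_0,\dots,g_{j-1}),\qquad x^+=y_s,
$$

with each $\psi_j$ applied entrywise. This includes entrywise stateful optimizers, such as Adam, in any step that starts with the same state in every coordinate.

The rule is **homogeneous** if $\psi_j(cv)=c\psi_j(v)$ for all real $c$. A **predictor** is a homogeneous rule whose probes $\psi_1,\dots,\psi_{s-1}$ are linear.

Run the rule on a one-dimensional quadratic of curvature $h\in[0,L]$, from a point with gradient $c\ne0$. For $h=0$ this is a linear function. The **effective step** is

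$$
\gamma(h,c)=(x-x^+)/c .
$$

For homogeneous rules it does not depend on $c$, and we write $\gamma(h)$.

Let $S_m(r)=\sum_{j=0}^{m-1}r^j$. With gradient motions, $K\ge2$, and $0<\alpha\le1$, PrePO is

$$
\begin{aligned}
y_1&=x-\eta g_0, & \hat x&=y_1-\eta S_{K-1}(R)g_1,\\
\tilde x&=x+\alpha(\hat x-x), & x^+&=\tilde x-\eta_c\nabla f(\tilde x).
\end{aligned}
$$

Here $R=\operatorname{diag}(r_i)$, and $r_i$ is $g_{1,i}/g_{0,i}$ clipped to $[-1,1]$. A fallback sets $r_i=1$ when $|g_{0,i}|\le\delta\operatorname{RMS}(g_0)$. With $\delta=0$, PrePO is a homogeneous three-pass rule with $\gamma(0)=\alpha K\eta+\eta_c$. Swapnil et al. use $\delta=10^{-3}$, which the examples in Appendix C also cover.

## 4 Motivation: A Coordinate Can Look Flat Because Its Neighbors Move With It

Take $s=2$ and $L=1$. Appendix A builds a quadratic on nine coordinates, with eigenvalues $1/2$ and $1$, and a point at which every gradient entry is $1$. If the first eight coordinates decrease by $w$ and the ninth by $\gamma$, the loss changes by

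$$
3w^2+\tfrac13(\gamma-w)^2-8w-\gamma .
$$

The probe moves all nine coordinates equally, so the ninth gradient does not change. That coordinate sees a linear function and takes its flat step $\gamma$. Whatever $w$ the others choose, the loss changes by at least $\frac3{10}(\gamma-8)(\gamma+2)$. Descent therefore requires $\gamma\le8=2s^2$.

A further probe could expose the coupling. The general construction prevents this with $s$ groups of coordinates, of which only one can fall out of lockstep at each probe.

## 5 Descent and Divergence Guarantees

### 5.1 Descent: The Chebyshev Step Is Optimal at Every Curvature

Let $T_s$ be the Chebyshev polynomial, and put $T(u)=T_s(1-2u/L)$ and $u_k=L\sin^2(k\pi/2s)$. Then $T(u_k)=(-1)^k$. Define

$$
\Gamma_s(h)=\begin{cases}(1-T(h))/h,&0\le h<u_1,\\ 2/h,&u_1\le h\le L,\end{cases}
$$

with $\Gamma_s(0)=2s^2/L$ by continuity. The inequality $|\sin s\vartheta|\le s|\sin\vartheta|$ gives $\Gamma_s\le2s^2/L$ everywhere.

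**Theorem 1 (Sharp descent barrier).** *Suppose an $s$-pass rule has $\gamma(h,c)>\Lambda\Gamma_s(h)$ for some $h\in[0,L]$, $c\ne0$, and $\Lambda\ge1$. Then there are $f\in\mathcal Q_L$ and $x\ne0$ with*

$$
f(x^+)>\Lambda^2f(x).
$$

*There is also an instance with $\|x^+\|>\Lambda\|x\|$. For homogeneous rules, both instances can be taken in dimension at most $s$.*

*Conversely, for each $h\in[0,L]$, some linear $s$-pass rule has $\gamma(h)=\Gamma_s(h)$ and never increases any $f\in\mathcal Q_L$.*

The proof, in Appendix A, constructs a Hessian on which every coordinatewise rule acts exactly as a polynomial method with the same effective step at $h$.

### 5.2 Divergence: One Bad Step Can Be Repeated Forever

A single increase does not imply instability for a nonlinear method. The bad step destroys the lockstep that caused it, and the next step might undo the damage. For predictors, we rule out this escape.

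**Theorem 2 (Repetition).** *Fix a predictor and $\rho>1$. Suppose $\|z^+\|>17\rho\|z\|$ at some point $z$ of some quadratic in $\mathcal Q_L$. Then there are $f\in\mathcal Q_L$ and $x_0\ne0$ whose iterates satisfy*

$$
f(x_t)\ge\rho^{2t}f(x_0)\qquad\text{for all }t\ge0 .
$$

Appendix B builds two mirror-image sets of coordinates. Each step places the other set in exactly the configuration that misleads the predictor.

**Corollary 1 (Stability barrier).** *If a predictor has $\gamma(h)>34\rho s^2/L$ for some $h\in[0,L]$ and $\rho>1$, then the conclusion of Theorem 2 holds in dimension at most $2(s+1)(2s+3)$.*

Both the threshold and the growth rate are optimal up to constants. For $\kappa\ge1$, the linear rule with polynomial $1-\kappa(1-T)$ has $\gamma(0)=2\kappa s^2/L$ and expands by at most $2\kappa-1$ per step.

For example, restarted entrywise Aitken extrapolation has $\gamma(h)=1/h$ for $h>0$. It therefore has orbits with arbitrarily large growth rates on $\mathcal Q_L$, however small its probe step is.

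## 6 What This Means for PrePO

Take $\delta=0$. By Theorem 1, PrePO can increase the loss once $(\alpha K\eta+\eta_c)L>18$.

Viewed from one repositioned point $\tilde x$ to the next, PrePO is a three-pass predictor, since the corrective step becomes its first linear probe. Corollary 1 therefore gives divergence once $(\alpha K\eta+\eta_c)L>306$. The constructed orbit repeats up to a scalar every two steps. Its corrected iterates are nonzero, since zero is a fixed point, so they diverge too.

Appendix C gives three further results.

- **Weak coupling suffices.** For fixed $\alpha$ and $\eta_c/\eta$, the stability threshold in $\eta L$ is $\Theta(1/K)$. Divergence occurs from an open set of starts in dimension three, at condition number below $1.05$ (Proposition 1).
- **Moderate horizons suffice.** With $K=10$, $\alpha=1/2$, and $\eta_c=\eta$, there is a divergent two-dimensional example at $\eta L=1.9$, where gradient descent converges (Proposition 2).
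- **One inner product repairs the method.** A single global trend, or a single global acceptance test, restores convergence for every $K$ without another gradient (Proposition 3).

## 7 Discussion and Conclusion

Stability on a scalar test problem does not let a coordinatewise method exceed the Chebyshev step. Longer steps with guaranteed descent require coordinates to share information beyond their own gradients. One accept-or-reject bit per step is enough.

These are worst-case results for deterministic quadratics. They do not contradict the convergence theorems of Swapnil et al., and they do not show that the reported AdamW or Muon runs are unstable. They also leave the stability of the default setting $K=5$, $\alpha=1/2$ undecided.

Two general questions remain. We do not know the best constant for divergence, which lies between $2$ and $34$. We also do not know whether Theorem 2, like Theorem 1, extends to nonlinear probes.

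## Appendix A: Descent Barrier: Basis, Reduction, and Bound

### A.1 A basis that keeps coordinates in lockstep

Let $\mathbf 1$ be the all-ones vector, and let $E_j=\{v\in\mathbb R^s:v_j=\dots=v_s\}$. The basis below consists of the normalized residual increments of the classical conjugate residual method.

**Lemma 1 (Lockstep basis).** *Let $A\succ0$ be $s\times s$, and suppose $b,Ab,\dots,A^{s-1}b$ are independent. Let the columns $v_i$ of $V$ be the Gram–Schmidt orthonormalization of $Ab,\dots,A^sb$. Then every $\beta_i=\langle b,v_i\rangle$ is nonzero. With $D=\operatorname{diag}(\beta_i)$ and $M=D^{-1}V^\top AVD$, for $1\le j\le s$,*

$$
E_j=\operatorname{span}(\mathbf 1,M\mathbf 1,\dots,M^{j-1}\mathbf 1),\qquad ME_j=\operatorname{span}(e_1,\dots,e_j).
$$

*Proof.* We have $v_j=Aw$ for some nonzero

$$
w\in\operatorname{span}(b,\dots,A^{j-1}b)=\operatorname{span}(b,v_1,\dots,v_{j-1}).
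$$

If $\beta_j=0$, then $v_j\perp w$, so $w^\top Aw=0$. This is impossible.

Since $VD\mathbf 1=b$, we have $M^k\mathbf 1=D^{-1}V^\top A^kb$. Hence $M\mathbf 1,\dots,M^j\mathbf 1$ span the same space as $e_1,\dots,e_j$. Both claims follow because $E_j=\operatorname{span}(\mathbf 1,e_1,\dots,e_{j-1})$. ∎

### A.2 Every rule becomes a polynomial method

**Lemma 2 (Polynomial reduction).** *Fix $c\ne0$, nodes $0\le h<\lambda_1<\dots<\lambda_s\le L$, and weights $a_k>0$. Suppose all $\lambda_k-h$ and $a_k$ are rational. There are $f\in\mathcal Q_L$ and $x$ such that:*

1. *$x$ is a sum of eigenvectors with eigenvalues $\lambda_k$ and squared norms proportional to $a_k/\lambda_k^2$.*
2. *Every $s$-pass rule gives $x^+=x-q(H)Hx$ for some polynomial $q$ with $\deg q<s$ and $q(h)=\gamma(h,c)$.*

*For homogeneous rules, dimension $s$ suffices.*

*Proof.* Apply Lemma 1 to $A=\operatorname{diag}(\lambda_k-h)$ and $b_k=\sqrt{a_k}$. All inner products $\langle A^ib,A^jb\rangle$ are rational, so every $\beta_i^2$ is rational. Choose $N>0$ so that every $N\beta_i^2$ is an integer.

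Let $Q:\mathbb R^s\to\mathbb R^d$ repeat entry $i$ exactly $N\beta_i^2$ times. Then $Q^\top Q=ND^2$, and entrywise maps commute with $Q$. For a homogeneous rule, the choice $Q=D$, $N=1$ has the same two properties.

The matrix $J=N^{-1/2}QD^{-1}V^\top$ satisfies $J^\top J=I$. Set

$$
H=J(A+hI)J^\top+L(I-JJ^\top),\qquad x=c\sqrt N\,J(A+hI)^{-1}b .
$$

Then $0\prec H\preceq LI$, claim 1 holds, and

$$
Hx=cQ\mathbf 1,\qquad HQ=Q(M+hI).
$$

The run therefore has the form

$$
x-y_j=Q\Delta_j,\qquad g_j=Q\bar g_j,\qquad \bar g_j=c\mathbf 1-(M+hI)\Delta_j,
$$

where $\Delta_0=0$ and $\Delta_j=\psi_j(\bar g_0,\dots,\bar g_{j-1})$.

Let $t_j$ be the displacement $x-y_j$ in the one-dimensional run that defines $\gamma(h,c)$. We claim that entries $j,\dots,s$ of $\Delta_j$ all equal $t_j$. This holds for $j=1$.

Suppose it holds up to some $j<s$. For $1\le i\le j$ we have $\Delta_i\in E_i$, so $M\Delta_i$ vanishes beyond entry $i$. Entries $j+1,\dots,s$ of $\bar g_i$ thus equal $c-ht_i$, and those of $\bar g_0$ equal $c$. These are the gradients of the one-dimensional run, so the claim holds for $j+1$.

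Finally, $E_s=\mathbb R^s$, so $\Delta_s=c\,q(M+hI)\mathbf 1$ for some $q$ of degree below $s$. The last entry of $M^k\mathbf 1$ vanishes for $1\le k<s$. Comparing last entries gives $t_s=cq(h)$. Also $x-x^+=Q\Delta_s=q(H)Hx$. ∎

The example in Section 4 has $h=0$, $(\lambda_1,\lambda_2)=(1/2,1)$, $(a_1,a_2)=(2,1)$, and $N=3$.

### A.3 Proof of Theorem 1

Write $\gamma=\gamma(h,c)$. If $h\ge u_1$, the one-dimensional run itself has multiplier $|1-h\gamma|>2\Lambda-1\ge\Lambda$.

Now let $h<u_1$. Consider any polynomial $p(u)=1-uq(u)$ with $\deg q<s$. Let $\ell_k$ be the Lagrange basis at the nodes $\lambda_k$, and put $\theta_k=\ell_k(h)/\lambda_k$. Interpolating $q$ gives

$$
q(h)=\sum_k\theta_k\bigl(1-p(\lambda_k)\bigr).\tag{1}
$$

If $q(h)=\gamma$, Cauchy–Schwarz shows that for positive weights $w_k$ summing to one,

$$
\sum_kw_kp(\lambda_k)^2\ \ge\ \frac{(\gamma-\sum_k\theta_k)^2}{\sum_k\theta_k^2/w_k}.\tag{2}
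$$

We first evaluate the right side at $\lambda_k=u_k$. Put $\sigma=\sum_k\theta_k$ and $\Theta=\sum_k|\theta_k|$. Since $h<u_1$, the sign of $\theta_k$ is $(-1)^{k-1}$. Taking $p=T$ in (1) gives $\Gamma_s(h)=\sigma+\Theta$. Taking $p(u)=\prod_k(1-u/u_k)$ gives $\sigma>0$. Therefore

$$
\gamma-\sigma>\Lambda(\sigma+\Theta)-\sigma\ge\Lambda\Theta .
$$

With $w_k=|\theta_k|/\Theta$, the right side of (2) is $(\gamma-\sigma)^2/\Theta^2>\Lambda^2$. By continuity it exceeds $\Lambda^2$ for all nearby nodes and weights. This step needs no continuity of the rule, because the right side depends on the rule only through the fixed number $\gamma$.

In the instance of Lemma 2, the left side of (2) equals $f(x^+)/f(x)$ for $w_k\propto a_k/\lambda_k$. It equals $\|x^+\|^2/\|x\|^2$ for $w_k\propto a_k/\lambda_k^2$. In either case, choose $\lambda_k$ slightly below $u_k$ with $\lambda_k-h$ rational, and choose rational $a_k$ that give nearby weights. This proves both lower bounds.

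For the converse, put $L'=L\max\{1,h/u_1\}$. Take $s$ gradient steps whose sizes are the reciprocals of the roots of $T_s(1-2u/L')$. This polynomial is bounded by one on $[0,L]$, so the loss never increases. The effective step at $h$ is $\Gamma_s(h)$. ∎

## Appendix B: Repeating a Bad Step

We prove Theorem 2 in four stages.

### B.1 The nonlinear residual

Because the probes are linear, each $g_j$ is a fixed linear combination of $Hx,\dots,H^{j+1}x$. Thus, for every symmetric $H$,

$$
x^+=x-\Phi(Hx,\dots,H^sx)\tag{3}
$$

for one homogeneous function $\Phi:\mathbb R^s\to\mathbb R$, applied entrywise.

Write the given point $z\in\mathbb R^N$ as a sum of nonzero eigenvectors $Z_1,\dots,Z_n$ with eigenvalues $\lambda_1<\dots<\lambda_n$. We may assume $n\ge s+1$. Otherwise, append decoupled coordinates with new curvatures in $(0,L]$ and tiny nonzero positions. This leaves the old entries of $z^+$ unchanged and preserves the strict inequality. Normalize $\|z\|=1$ and put $w_k=\|Z_k\|^2$.

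Let $\varphi_k=1-\Phi(\lambda_k,\dots,\lambda_k^s)$ be the one-dimensional multiplier at curvature $\lambda_k$. If some $|\varphi_k|\ge\rho$, the theorem holds in dimension one. Assume from now on that all $|\varphi_k|<\rho$.

For $v\in\mathbb R^n$, define

$$
\xi(v)=\sum_k(1-\varphi_k)v_k-\Phi\Bigl(\sum_k\lambda_kv_k,\ \dots,\ \sum_k\lambda_k^sv_k\Bigr).
$$

This function is homogeneous and vanishes on the coordinate axes. For any symmetric $H$, if $x=\nu+\sum_kX_k$ with $H\nu=0$ and $HX_k=\lambda_kX_k$, then (3) becomes

$$
x^+=\nu+\sum_k\varphi_kX_k+\xi(X_1,\dots,X_n),\tag{4}
$$

with $\xi$ applied entrywise.

Apply (4) to $z$. Since $\|\sum_k\varphi_kZ_k\|<\rho$, we can write

$$
\xi(Z_1,\dots,Z_n)=\Omega\zeta,\qquad\|\zeta\|=1,\qquad\Omega>16\rho .
$$

Put $c_k=\langle\zeta,Z_k\rangle$. Every signed sum of the $Z_k$ has norm one, so $\|c\|_1\le1$. We can therefore choose a probability vector $\pi$ with

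$$
12\pi_k\ge w_k+11|c_k|\qquad\text{for all }k.\tag{5}
$$

### B.2 Two mirror-image sets of coordinates

We define vectors $X_1,\dots,X_n$ and $X_1',\dots,X_n'$ in a new space by listing its coordinates. Each coordinate carries a pair $(v,v')\in\mathbb R^n\times\mathbb R^n$. At that coordinate, $X_k$ has entry $v_k$ and $X_k'$ has entry $v_k'$.

Let $Z^{(i)}=(Z_{1,i},\dots,Z_{n,i})$. Include the following coordinates, where the scalars $a_k,a_k'$ are chosen below.

| Type | Indices | Pair $(v,v')$ |
|---|---|---|
| I | $i\le N,\ l\le n$ | $\sqrt{\pi_l}\,\bigl(Z^{(i)},\ 3\zeta_ie_l\bigr)$ |
| II | $k,l\le n$ | $\sqrt{3\lvert c_k\rvert\pi_l}\,\bigl(e_k,\ -\operatorname{sgn}(c_k)e_l\bigr)$ |
| III | $k\le n$ | $(a_ke_k,\ a_k'e_k)$ |

For each of these, also include a mirror coordinate carrying $(v',v)$. The dimension is $2n(N+n+1)$. Let $P$ be the permutation that exchanges every coordinate with its mirror. Then $P^2=I$ and $PX_k=X_k'$.

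Before mirroring, the second moments of the first two types are as follows.

| Type | $\sum vv^\top$ | $\sum v'v'^\top$ | $\sum vv'^\top$ |
|---|---|---|---|
| I | $\operatorname{diag}(w_k)$ | $9\operatorname{diag}(\pi_k)$ | $3c\pi^\top$ |
| II | $3\operatorname{diag}(\lvert c_k\rvert)$ | $3\lVert c\rVert_1\operatorname{diag}(\pi_k)$ | $-3c\pi^\top$ |

The cross moments cancel, and type III contributes only diagonal terms. Hence the spaces $\mathcal E_k=\operatorname{span}(X_k,X_k')$ are mutually orthogonal. With $A_k=\|X_k\|^2=\|X_k'\|^2$ and $B_k=\langle X_k,X_k'\rangle$,

$$
A_k\pm B_k=F_k+(a_k\pm a_k')^2,\qquad F_k=w_k+3|c_k|+(9+3\|c\|_1)\pi_k>0 .
$$

In particular, $X_k$ and $X_k'$ are linearly independent.

Choose $a_k,a_k'$ so that

$$
A_k\pm B_k=\frac{\Omega(3\pi_k\pm c_k)}{\rho\mp\varphi_k}.\tag{6}
$$

This is possible because (5) gives $3\pi_k>|c_k|$, and both right sides are at least

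$$
8(3\pi_k-|c_k|)\ \ge\ 12\pi_k+w_k+3|c_k|\ \ge\ F_k .
$$

Clearing denominators in (6), then adding and subtracting, gives

$$
\rho A_k=\varphi_kB_k+3\Omega\pi_k,\qquad \rho B_k=\varphi_kA_k+\Omega c_k.\tag{7}
$$

### B.3 The growing orbit

Let $\Pi_k$ be the orthogonal projection onto $\mathcal E_k$, and set $H_1=\sum_k\lambda_k\Pi_k$. This matrix commutes with $P$.

Put $\Xi=\xi(X_1,\dots,X_n)$. At the unmirrored type I coordinate $(i,l)$, its entry is $\sqrt{\pi_l}\,\Omega\zeta_i$. At every other coordinate the first member of the pair lies on an axis, so the entry is zero. Thus

$$
\langle\Xi,X_k\rangle=\Omega c_k,\qquad\langle\Xi,X_k'\rangle=3\Omega\pi_k .
$$

By (7), the vector

$$
r=\sum_k\varphi_kX_k+\Xi-\rho\sum_kX_k'
$$

is orthogonal to every $\mathcal E_k$, so $r\in\ker H_1$. Since $\rho>1$, the vector $\nu=(\rho P-I)^{-1}r$ exists, and it also lies in $\ker H_1$. For $x=\nu+\sum_kX_k$, equation (4) gives

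$$
x^+=\nu+r+\rho\sum_kX_k'=\rho Px.\tag{8}
$$

### B.4 Making the Hessian positive definite

Define

$$
\mathcal Y=\mathcal E_n+\operatorname{span}\{H_1^jx,\ PH_1^jx:0\le j<s\}.
$$

Let $W$ be the orthogonal projection onto $\mathcal Y^\perp$, and set $H=H_1+(\lambda_n-\lambda_{n-1})W$. This matrix commutes with $P$. By induction, $H^jx=H_1^jx$ for $j\le s$, so (3) shows that (8) holds for $H$ as well.

We have $H_1\preceq\lambda_{n-1}I+(\lambda_n-\lambda_{n-1})\Pi_n$ and $\Pi_n+W\preceq I$. Hence $H\preceq\lambda_nI\preceq LI$.

Suppose $y^\top Hy=0$. Then $y\in\mathcal Y\cap\ker H_1$. Write $y=e+q(H_1)x+\tilde q(H_1)Px$ with $e\in\mathcal E_n$ and $\deg q,\deg\tilde q<s$. Projecting onto $\mathcal E_k$ for $k<n$ gives

$$
q(\lambda_k)X_k+\tilde q(\lambda_k)X_k'=0 .
$$

Both polynomials have at least $n-1\ge s$ roots, so both vanish. Then $y\in\mathcal E_n\cap\ker H_1=\{0\}$, and $H\succ0$.

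The step map commutes with $P$ and with scalar multiplication. Starting from $x_0=x\ne0$, we obtain $x_t=\rho^tP^tx$ and $f(x_t)=\rho^{2t}f(x_0)$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Apply the distance form of Theorem 1 with $\Lambda=17\rho$. Its instance has $N=n\le s$, so padding gives $N=n=s+1$. The construction above then has dimension $2(s+1)(2s+3)$. ∎

## Appendix C: PrePO: Small Counterexamples and Two Repairs

### C.1 Three weakly coupled coordinates

**Proposition 1 (Threshold of order $1/K$).** *Let $\delta\in\{0,10^{-3}\}$.*

*(i) If $(K-1)\eta L\le2$ and $\eta_cL\le2$, PrePO never increases any $f\in\mathcal Q_L$.*

*(ii) Fix $0<\epsilon\le1/4$ with $\epsilon\ge10\delta$, and let $H=hM$, where*

$$
M=\begin{pmatrix}1&-\epsilon^2/4&\epsilon\\-\epsilon^2/4&1&\epsilon\\ \epsilon&\epsilon&1\end{pmatrix}.
$$

*There is $C=C(\epsilon)$ such that, if $\max(\eta,\eta_c)h\le1/C$ and $\alpha K\eta h\ge C$, PrePO diverges geometrically from a nonempty open set of starts.*

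The eigenvalues of $M$ lie in $[1-2\epsilon,1+2\epsilon]$, so $\epsilon=0.01$ gives condition number below $1.05$. For fixed $\alpha$ and $\eta_c/\eta$ and large $K$, part (ii) applies with $\eta h=C/(\alpha K)$.

*Proof.* (i) The first probe gives $f(y_1)\le f(x)$. The matrix $S=S_{K-1}(R)$ satisfies $0\preceq S\preceq(K-1)I$, so

$$
f(\hat x)-f(y_1)\le-\eta g_1^\top Sg_1+\tfrac12\eta^2L\|Sg_1\|^2\le0 .
$$

Convexity gives $f(\tilde x)\le f(x)$, and the correction does not increase $f$.

(ii) Put $\kappa_i(v)=(Mv)_i/v_i$. At $v=Me_1$ these three ratios are

$$
1+\epsilon^2+\epsilon^4/16,\qquad-2,\qquad2-\epsilon^2/4 .
$$

Choose an open ball $U_1$ around $Me_1$ on which

$$
\kappa_1,\kappa_3\in[\tfrac12,3],\quad\kappa_2<0,\quad\|v\|\le2,\quad|v_2|\ge\epsilon^2/8,\quad|v_1|,|v_3|>\delta\operatorname{RMS}(v).
$$

Swapping the first two coordinates gives a ball $U_2$ around $Me_2$.

Take $C\ge3$, suppose $\nabla f(x)=v\in U_1$, and let $\Delta=x-\tilde x$. The second probe gradient has entries $(1-\eta h\kappa_i)v_i$. For $i=1,3$, the trend $r_i=1-\eta h\kappa_i$ lies in $[0,1)$, and

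$$
h|\Delta_i|=\alpha\eta hS_K(r_i)|v_i|\le|v_i|/\kappa_i\le4 .
$$

The second coordinate has $r_2=1$, by clipping or by the fallback. Its two probe gradients have the same sign, and the second is larger in magnitude. Hence

$$
m:=h|\Delta_2|\ge\alpha K\eta h|v_2|\ge C\epsilon^2/8 .
$$

The next gradient is

$$
(I-\eta_chM)(v-hM\Delta)=\pm m\,(Me_2+e),\qquad\|e\|=O(1/m+1/C),
$$

with an absolute implied constant. For large $C$, we have $m\ge2$ and $Me_2+e\in U_2$. The step commutes with scaling and with the swap, so the argument repeats. Thus $\|\nabla f(x_t)\|\ge2^t\epsilon^2/8$ for every $x_0\in H^{-1}U_1$. ∎

Fitting one trend per weight matrix does not prevent this. Replace $H$ by $H\otimes I$, and replace each $x_i$ by $x_i$ times one fixed nonzero matrix. The per-matrix ratios equal the ratios above, so three matrices diverge under gradient motions.

### C.2 Two coordinates at horizon ten

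**Proposition 2.** *For $K=10$, $\alpha=1/2$, $\eta_c=\eta$, and $\delta\in\{0,10^{-3}\}$, PrePO diverges on a two-dimensional quadratic for which $\eta H$ has eigenvalues $0.5$ and $1.9$.*

*Proof.* Let $B=I-\eta H$, with eigenvalues $0.5$ and $-0.9$. By rotating $H$, we can give $a=B_{11}$ any value between them. Start with gradient $e_1$. Then $r_1=a$ and $r_2=1$, so

$$
x-\tilde x=\tfrac\eta2(\sigma I+9B)e_1,\qquad\sigma=S_{10}(a)-9a .
$$

The next gradient is $p(B)e_1$, where $p(b)=b-\frac12b(1-b)(\sigma+9b)$. We have

$$
p(0.5)=-0.0625-0.125\sigma,\qquad p(-0.9)=0.855\sigma-7.8255 .
$$

These agree at $\sigma=7.763/0.98\approx7.92$, with common value below $-1.05$. Since $\sigma=1$ at $a=0$ and $\sigma>8.1$ at $a=-0.9$, some admissible $a$ attains this value. For that $a$, every step multiplies the gradient by the same number below $-1.05$. ∎

### C.3 One inner product is enough

Both repairs use standard ideas. The first is a relaxed steepest descent step, in the spirit of Hairer (1980). The second is a safeguard, as used for learned optimizers by Heaton et al. (2023).

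**Proposition 3.** *Let $\eta L\le2$ and $0<\eta_cL<2$. Modify PrePO in either of these ways:*

*(a) Use the global trend $R=\bar rI$, where $\bar r=\langle g_0,g_1\rangle/\|g_0\|^2$.*

*(b) Keep the diagonal trend, but reset $\tilde x$ to $x$ before the correction whenever $\langle g_0+\nabla f(\tilde x),\tilde x-x\rangle>0$.*

*Each variant uses three gradients, has $\gamma(0)=\alpha K\eta+\eta_c$, and satisfies*

$$
f(x^+)\le\|I-\eta_cH\|^2f(x)
$$

*for every $K$ and every $f\in\mathcal Q_L$. With $\delta=0$, variant (b) coincides with PrePO on diagonal quadratics in $\mathcal Q_L$.*

*Proof.* It suffices to show $f(\tilde x)\le f(x)$ when $g_0\ne0$.

For (a), let $\bar h=g_0^\top Hg_0/\|g_0\|^2$. Then $\bar r=1-\eta\bar h\in[-1,1)$, and

$$
t:=\eta S_{K-1}(\bar r)=(1-\bar r^{K-1})/\bar h\in[0,2/\bar h].
$$

Hence $f(x-tg_0)=f(x)-t\|g_0\|^2(1-t\bar h/2)\le f(x)$. Since $\hat x=(I-\eta H)(x-tg_0)$, we get $f(\hat x)\le f(x)$. Convexity finishes this case.

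For (b), the tested inner product equals $2(f(\tilde x)-f(x))$. After a reset, the correction reuses $g_0$. On a diagonal quadratic with $\delta=0$, repositioning multiplies a coordinate of curvature $h$ by $1-\alpha+\alpha(1-\eta h)^K\in[-1,1]$, so no reset occurs. ∎
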